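# The cost of unknown latent factors in testing general linear hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests of linear hypotheses in a Gaussian regression with $p$ responses, $n$ residual degrees of freedom and $K=o(p)$ latent factors of arbitrary strength, where $K$ may be proportional to $n$. We determine the asymptotic minimax power among all tests. It equals the power available with a known covariance after the noncentrality is multiplied by $1-K/n$, so each unknown factor costs exactly one observation. We also derive the null limit of the likelihood ratio test for the factor model. With exact critical values obtained by rotation, this test is minimax when $p\log^2(K+2)=o(n^2)$, and it is not minimax when $p$ is of order $n^2$ or larger. The main step is a sharp inequality showing that infinitely strong factors maximize its null variance.

Keywords: Factor models, Likelihood ratio test, Minimax power, Random matrix theory.

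## 1 Introduction

Li, Aue, Paul and Peng (2024) consider the model
$$\mathbf y_i=\mathbf B\mathbf x_i+\boldsymbol\varepsilon_i,\qquad \boldsymbol\varepsilon_i\overset{iid}{\sim}\mathcal N_p(0,\Sigma),\qquad \Sigma=DD^T+\sigma^2I_p,\tag{1.1}$$
and the hypothesis $H_0:\mathbf{BC}=0$, where $\mathbf C$ has $q$ linearly independent columns. Let $\mathcal S(K)$ be the set of all such $\Sigma$ with $\sigma>0$ and $D\in\mathbb R^{p\times K}$. For finitely many fixed, distinct, supercritical spikes and $p\asymp n$, they select a minimax test from a family of regularized statistics. They also write down the likelihood ratio test (LRT) for $\mathcal S(K)$, but set it aside because its $\chi^2$ approximation fails in high dimensions.

We ask how much power is unavoidably lost by not knowing the $K$ factors, and whether this LRT loses any more than that. The factors may be undetectable, critical, tied or divergent, and their number may be a fraction of the sample size.

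For unrestricted $\Sigma$, the effect of dimension on likelihood ratio tests is described by Bai and Saranadasa (1996) and He et al. (2021). Aoshima and Yata (2018) and Wang and Xu (2018) remove a fixed number of strong components from a two-sample statistic. Perry and Pillai (2013) compute the degrees of freedom of a fixed number of estimated factors in order to debias variance estimates.

The closest optimality result is Theorem 3 of Wang (2026). It shows that, for $n=o(p)$ and $K=o(\sqrt n)$, a two-sample rotation test attains the known-covariance power against shifts orthogonal to the factor space. Wang allows unequal covariances and a non-isotropic background, which we do not. Within model (1.1), we allow all $K=o(p)$ and signals in every direction. We find that the known-covariance power is attainable exactly when $K=o(n)$, and we give the loss otherwise.

The LRT compares a spectral statistic of a matrix with that of a minor. Cipolloni and Erdős (2020) prove a central limit theorem for such differences with identity covariance and $H^2$ test functions. Here the covariance is unbounded, and the statistic is nonsmooth at the $K$th sample eigenvalue.

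Section 2 defines the test. Section 3 gives its null distribution and power, and Section 4 gives the minimax results. Proofs follow the discussion in Section 5.

## 2 Testing general linear hypothesis

We use the canonical form of (1.1). Put $n_1=n+q$. We observe the $p\times n_1$ matrix $Y=[Z,Y']$, whose columns are independent Gaussian vectors with covariance $\Sigma$, where $\mathbb EY'=0$ and
$$\mathbb EZ=M=\mathbf{BC}[\mathbf C^T(\mathbf X\mathbf X^T)^{-1}\mathbf C]^{-1/2}\in\mathbb R^{p\times q}.$$
Here $\mathbf X$ is the design matrix. The remaining canonical columns have free means under both hypotheses. A diffuse prior on these means shows that they do not affect minimax power. We measure the signal by the classical noncentrality
$$s=\operatorname{tr}(M^T\Sigma^{-1}M).$$

### 2.1 LRT under the factor model

For a matrix $X$ with $p$ rows and squared singular values $\lambda_1\ge\lambda_2\ge\cdots$, let
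$$f(X)=\sum_{i\le K}\log\lambda_i+(p-K)\log\sum_{i>K}\lambda_i .$$
The statistic (2.4) of Li et al. (2024) is $T=f(Y)-f(Y')$.

### 2.2 Exact critical values

We use rotation calibration (see Langsrud, 2005). Let $O=[O_1,O_2]$ be an independent Haar orthogonal matrix of order $n_1$, where $O_2$ has $n$ columns. Put $T^*=f(Y)-f(YO_2)$. By *the LRT* we mean the test that rejects when
$$\mathbb P(T^*\ge T\mid Y)\le\alpha .$$
Under $H_0$, $YO$ has the law of $Y$, so the level is at most $\alpha$ for every $n$, $p$ and $\Sigma$. The critical value depends only on the singular values of $Y$.

## 3 Asymptotic analysis

Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\Sigma/\sigma^2$. Put $\epsilon_n=\sqrt{n/p}$ and $\theta_j=\epsilon_n\ell_j$. We use the following assumptions.

**A1** *Regime:* $q$ is fixed, $n\to\infty$ and $p/n\to\gamma\in(0,\infty]$. Write $\epsilon=\gamma^{-1/2}$.

**A2** *Fitted factors:* $K=o(p)$ and $K/n\to\kappa\in[0,1)$.

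**A3** *True factors:* $\Sigma\in\mathcal S(K_0)$, where $K_0\le K$ and $K_0/n\to\kappa_0$.

**A4** *Spike profile:* $n^{-1}\sum_{j\le K_0}\delta_{\theta_j}\to\nu$ weakly on $[0,\infty]$.

Condition **A4** always holds along a subsequence. Condition **A2** forces $\epsilon=0$ or $\kappa=0$.

### 3.1 Asymptotics of eigenvalues

**Proposition 3.1.** *Under **A1**–**A4**, the spectral distribution of $(Y'^TY'/\sigma^2-pI)/\sqrt{np}$ converges vaguely in probability to a measure $\rho$. Let $m(z)=\int(x-z)^{-1}d\rho(x)$. For $z\in\mathbb C^+$, $w=-1/m(z)$ is the unique solution in $\mathbb C^+$ of*
$$z=w+\frac1{w-\epsilon}+\int\frac{\theta w}{w-\theta}\,\nu(d\theta),\tag{3.1}$$
*where the integrand is $-w$ at $\theta=\infty$.*

Define $\omega(dx)=\pi^{-1}\operatorname{Im}w(x+i0)\,dx$, and write $\rho(x),\omega(x)$ for distribution functions. Put
$$t=\min\{x:\rho(x)\ge1-\kappa\},\qquad v=\omega(t).$$

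**Proposition 3.2 (Variance inequality).** *For every spike profile,*
$$1-\kappa\le v\le\frac{1-\kappa}{1-\kappa_0}.$$
*The bounds are attained at $\nu=\kappa_0\delta_0$ and $\nu=\kappa_0\delta_\infty$, respectively.*

### 3.2 Asymptotic null distribution

**Theorem 3.1.** *Assume **A1**–**A4** and $H_0$. Let $c(Y)$ be the lower conditional median of $T^*$. Then*
$$\frac{(n-K)\{T-c(Y)\}}{\sqrt{2pq}}\Longrightarrow\mathcal N(0,v).$$
*The same limit holds for $T^*$ conditionally on $Y$, in probability.*

### 3.3 Power under local alternatives

Fix $\alpha\in(0,1)$ and $\delta>0$, and let $\xi_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.2.** *Assume **A1**–**A3** and $p\log^2(K+2)=o(n^2)$. Uniformly over $\Sigma\in\mathcal S(K_0)$ and $M$ with $s\ge\delta\sqrt{2pq}$, the power of the LRT is at least*
$$\Phi\Big(-\xi_\alpha+\sqrt{(1-\kappa)(1-\kappa_0)}\;\delta\Big)-o(1).$$

## 4 Minimax power

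Let
$$\mathfrak B_n(\delta)=\sup_\varphi\ \inf\big\{\mathbb E_{M,\Sigma}\,\varphi:\ \Sigma\in\mathcal S(K),\ s\ge\delta\sqrt{2pq}\big\},$$
where the supremum is over all randomized tests of level $\alpha$ on $\mathcal S(K)$.

**Theorem 4.1 (Minimax power).** *Assume **A1**, $K=o(p)$ and $K/n\to\kappa\in[0,\infty]$. Then*
$$\mathfrak B_n(\delta)\longrightarrow\Phi\big(-\xi_\alpha+(1-\kappa)_+\,\delta\big).\tag{4.1}$$
*If $\kappa<1$ and $p\log^2(K+2)=o(n^2)$, the LRT attains this limit for every $\delta$.*

To interpret (4.1), take one sample of size $N$ with mean $\mu$, so that $s=N\mu^T\Sigma^{-1}\mu$. Then (4.1) is the limiting power of the $\chi^2$ test that knows $\Sigma$ but has only $N-K$ observations. By Theorem 3.2, a factor that is fitted but absent costs at most half an observation, to first order in $\kappa$.

Formula (4.1) needs no upper bound on $p$. The optimality of the LRT does.

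**Theorem 4.2 (Failure at $p\asymp n^2$).** *Assume **A1**, **A2**, $K\ge1$ and $\delta\sqrt{2pq}/n\to c\in(0,\infty]$. There are alternatives with $\Sigma\in\mathcal S(K)$ and $s=\delta\sqrt{2pq}$ along which the power of the LRT tends to*
$$\Phi\Big(-\xi_\alpha+(1-\kappa)\,\delta\,\frac{\log(1+c)}{c}\Big),$$
*read as $\alpha$ when $c=\infty$. In particular, for fixed $K\ge1$, the LRT is asymptotically minimax if and only if $p=o(n^2)$.*

A supplementary test repairs this defect. Split $Y'=[Z_0,Y'']$, where $Z_0$ has $q$ columns. Put
$$\lambda_-=(1-6\epsilon_n)\lambda_{\min}(Y''^TY''),\qquad Q(Z)=\operatorname{tr}\{Z^T(\lambda_-I-Y''Y''^T)^{-1}Z\}.$$
For $p\ge n^{3/2}$ and $\kappa<1$, the limit (4.1) is attained at level $\alpha+o(1)$ by rejecting when the LRT rejects or when
$$\sqrt p\,\{Q(Z)-Q(Z_0)\}>\log n.\tag{4.2}$$

## 5 Discussion

The minimax value is governed by infinitely strong factors, as is the risk of singular value thresholding in Donoho and Gavish (2014). Weak factors cannot be recovered from the data, yet they are no more costly.

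Our results are consistent with the simulations of Li et al. (2024), where regularized tests beat the LRT for signals concentrated near the leading eigenvectors. Such signals are not the least favorable ones in our lower bound.

The condition $K=o(p)$ cannot be dropped. If $K=p-1$, then $\Sigma$ is unrestricted. For $q=1$ and $p/n\to\kappa\in(0,1)$, Hotelling's test then has limiting power $\Phi(-\xi_\alpha+\sqrt{1-\kappa}\,\delta)$ (Bai and Saranadasa, 1996), which exceeds (4.1). We do not treat $K\asymp p\asymp n$ in general, or non-Gaussian noise. For growing $K$, we leave open whether the unmodified LRT is minimax when $n^2/\log^2K\lesssim p\ll n^2$.

## Supplementary material: proofs

### S.1 Preliminaries

By scale invariance, take $\sigma=1$. We argue along arbitrary parameter sequences and pass to subsequences freely, which gives uniformity. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. "W.h.p." means with probability tending to one.

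Put $k=K+q$. Call $\Sigma$ *admissible* if $\Sigma\succeq I$ and $\operatorname{rank}(\Sigma-I)\le k$. After a rotation, $\Sigma=\operatorname{diag}(\Sigma_1,I_{p-k})$ is diagonal. Let $\Gamma$ be $p\times n$ standard Gaussian, with rows $g_j^T$, first $k$ rows $\Gamma_1$ and remaining rows $\Gamma_2$. Put
$$G=\Gamma^T\Sigma\Gamma=\sum_i\lambda_iu_iu_i^T,\qquad H=\frac{G-pI}{\sqrt{np}}=\sum_ix_iu_iu_i^T .$$
With $h=\lfloor(K+n\wedge p)/2\rfloor$ and $\mathrm{sv}_j$ the $j$th largest singular value, let
$$\mathcal C(\Gamma)=1+\frac{\|\Gamma_2^T\Gamma_2-pI\|}{\sqrt{np}}+\frac{\|\Gamma_1\|}{\sqrt n}+\frac{\sqrt n}{\mathrm{sv}_k(\Gamma_1)}+\frac{\sqrt p}{\mathrm{sv}_h(\Gamma)} .$$
By the standard Gaussian singular value bounds (Davidson and Szarek, 2001; Chen and Dongarra, 2005), $\mathcal C$ is at most a constant w.h.p., and each of its moments is bounded for large $n$. For the last term, apply these bounds to $h$ columns of $\Gamma$. In the proofs, $a\lesssim b$ means $a\le C\mathcal C^Cb$ for a constant $C$.

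Put $\Lambda=(\sqrt p+2\sqrt n)^2$ and truncate $f$ to
$$\tilde f=\sum_{i\le K}\log\lambda_i+\sum_{i>K}\log_+\frac{\lambda_i}\Lambda+(p-K)\log\sum_{i>K}(\lambda_i\wedge\Lambda).$$
This expression is nondecreasing in $\Lambda$, because the last sum is at most $(p-K)\Lambda$. Hence $\tilde f\le f$, with equality if $\lambda_{K+1}\le\Lambda$. Under $H_0$ with $\Sigma\in\mathcal S(K)$, interlacing gives equality w.h.p. for all $YO_2$ simultaneously.

Call $i$ *leading* if $i\le K$ or $\lambda_i>\Lambda$, and *trailing* otherwise. W.h.p. every $i>k$ is trailing. The derivative $d_i=\partial\tilde f/\partial\lambda_i$ equals $1/\lambda_i$ for leading $i$ and $1/\hat\tau$ for trailing $i$, where $\hat\tau=\sum_{i>K}(\lambda_i\wedge\Lambda)/(p-K)$. Put $\mathcal D=\sum_id_iu_iu_i^T$.

**Lemma S.1.** *For admissible $\Sigma$:*

*(a) $\|\Sigma\Gamma u\|\lesssim\sqrt p\,\|(I+|H|)u\|$ for every $u$.*

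*(b) $nd_i(1+|x_i|)\lesssim\epsilon_n$ for leading $i$, and $nd_i(1+|x_i|)\lesssim1$ for all $i$. Also $\hat\tau/(n-K)\to1$ in probability.*

*(c) Let $\Psi(\Gamma)=\tilde f(\Sigma^{1/2}\Gamma)$ and $J=\operatorname{diag}\{\theta_j/(1+\sqrt{\theta_j})^2\}_{j\le k}$. Let $\nabla_1$ denote the gradient in $\Gamma_1$. Then, almost everywhere, $\|\nabla\Psi\|+\|J^{-1}\nabla_1\Psi\|\lesssim\sqrt p/n$.*

*Proof.* (a) Use $\Gamma_1^T\Sigma_1\Gamma_1u=\sqrt{np}\,Hu-(\Gamma_2^T\Gamma_2-pI)u$, together with $\mathrm{sv}_k(\Gamma_1)\ge\sqrt n/\mathcal C$ and $\|\Gamma_2\|\lesssim\sqrt p$.

(b) Since $\lambda_h\wedge\Lambda\ge p/\mathcal C^2$, all leading eigenvalues are at least $p/\mathcal C^2$, and $n\lesssim\hat\tau$. Trailing indices satisfy $-\mathcal C\le x_i\le4+4\epsilon_n$. The two bounds follow. Interlacing with $\Gamma_2^T\Gamma_2$ gives
$$\sum_{i>K}(\lambda_i\wedge\Lambda-p)=\operatorname{tr}(\Gamma_2^T\Gamma_2-pI)+O_P(k\sqrt{np})=o_P(np).$$

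(c) We have $\nabla\Psi=2\Sigma\Gamma\mathcal D$ and $J_{jj}^{-1}\le2+2/\theta_j$. Apply (a), (b) and $\epsilon_n^{-1}\|\Gamma_1\mathcal D\|\lesssim\sqrt p/n$. ∎

### S.2 Proof of Proposition 3.1

We adapt the resolvent argument of Silverstein and Bai (1995). It applies to any admissible $\Sigma$, with $\nu$ the limit of $n^{-1}\sum_{j\le k}\delta_{\theta_j}$. An atom of $\nu$ at zero does not affect (3.1).

Let $R=(H-z)^{-1}$ and $m_n=n^{-1}\operatorname{tr}R$. Changing one column of $\Gamma$ changes $H$ by rank at most two, so $\operatorname{Var}m_n=O(1/n)$. Along a subsequence, $m_n$ therefore converges in probability to the transform $m$ of a deterministic measure $\rho$. All $x_i\ge-\mathcal C$, and at least $n-k$ of them are at most $\mathcal C$. Thus the support of $\rho$ is bounded below, $t<\infty$ and $\operatorname{Im}m>0$.

Put $a_n=\operatorname{tr}\{(\Gamma_2^T\Gamma_2-pI)R\}/(n\sqrt{np})$. Then
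$$1+zm_n=a_n+\frac1n\sum_{j\le k}\frac{\theta_j\,g_j^TRg_j}{n}.$$
By the Sherman–Morrison formula and concentration of Gaussian quadratic forms, the $j$th summand is $\theta_j/(\theta_j-w)+o_P(1)$, uniformly in $j$. Hence $a_n$ converges in probability to a constant $a$. Gaussian integration by parts in $\Gamma_2$ gives
$$\mathbb Ea_n=-\mathbb E(m_n^2+\epsilon_nm_na_n)+O(k/\sqrt{np}+1/n).$$
So $a=-m^2/(1+\epsilon m)$, which yields (3.1). Taking imaginary parts,
$$\frac{\operatorname{Im}z}{\operatorname{Im}w}=1-\frac1{|w-\epsilon|^2}-\int\frac{\theta^2}{|w-\theta|^2}\,d\nu>0.\tag{S.1}$$
Uniqueness follows by subtracting (3.1) for two solutions and applying Cauchy–Schwarz with (S.1). ∎

We record two consequences. By (S.1), $\int|\theta/(w-\theta)|\,d\nu\le\sqrt\kappa$, so $|w|\le(1+|z|)/(1-\sqrt\kappa)$. Thus $\omega$ is the whole Nevanlinna measure of $w$. Since $\operatorname{Im}w=|w|^2\operatorname{Im}m$,
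$$\omega\le C(1+x^2)\rho.\tag{S.2}$$
Dividing (3.1) by $w$ and letting $z\to i\infty$ gives $\rho(\mathbb R)=1-\nu(\{\infty\})$. Then (S.1) gives
$$|w|^{-2}\le\rho(\mathbb R)\le1\qquad\text{if }\epsilon=0.\tag{S.3}$$

### S.3 Proof of Proposition 3.2

If $\kappa=0$, then $\omega$ is the semicircle law on $[\epsilon-2,\epsilon+2]$ and $t=\epsilon+2$, so $v=1$. Otherwise $\epsilon=0$. By (S.3), $\rho$ then has a bounded density and $d\omega=|w|^2d\rho\ge d\rho$. This gives the lower bound. In both cases $\rho$ has no atom at $t$.

For the upper bound, fix $x$ at which $w=w(x+i0)$ exists and is nonreal. In the triangle with vertices $0,\theta,w$, let $\beta_0$ and $\beta_1$ be the angles at $0$ and $\theta$, and put $\beta=\beta_0+\beta_1$. Integrands at $\theta=0,\infty$ are defined by continuity. The law of sines reads
$$\frac{\theta}{\sin\beta}=\frac{|w|}{\sin\beta_1}=\frac{|w-\theta|}{\sin\beta_0}.$$
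At the boundary, (S.1) therefore becomes
$$\int\sin^2\beta\,d\nu=(1-|w|^{-2})\sin^2\beta_0.\tag{S.4}$$

By (3.1), $dz=\{1-w^{-2}-\int\theta^2(w-\theta)^{-2}d\nu\}\,dw$. Hence $dz/w$ and $w\,dz$ have the primitives
$$P_1=\log w+\frac1{2w^2}+\int\Big\{\log\frac{w-\theta}{w(1+\theta)}+\frac\theta{w-\theta}\Big\}d\nu,$$
$$P_2=\frac{w^2}2-\log w+\int\theta^2\Big\{\frac w{w-\theta}-\log\Big(1-\frac w\theta\Big)\Big\}d\nu .$$
To the left of the support of $\rho$, $w$ is negative. Integrating from there to $x$ through $\mathbb C^+$, Stieltjes inversion gives
$$\pi\rho(x)=\pi-\operatorname{Im}P_1,\qquad \pi\omega(x)=\pi+\operatorname{Im}P_2 .$$

Let $A(u)=u-\sin u\cos u$ and $B(u)=A(u)/\sin^2u$. The imaginary parts of the two integrands are
$$\pi-\beta-\frac{\sin\beta\sin\beta_1}{\sin\beta_0}=\pi-A(\beta)-\cot\beta_0\sin^2\beta,$$
$$\theta^2\Big(\beta_1-\frac{\sin\beta\sin\beta_1}{\sin\beta_0}\Big)=|w|^2\sin^2\beta\,\{B(\beta_1)-\cot\beta_0\}.$$
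Using (S.4) and the fact that $\nu$ has mass $\kappa_0$, we obtain
$$\pi\{1-\kappa_0-\rho(x)\}=A(\beta_0)-\int A(\beta)\,d\nu,$$
$$\pi\{1-\omega(x)\}=A(\beta_0)-|w|^2\int\sin^2\beta\;B(\beta_1)\,d\nu .$$
One more use of (S.4) gives the identity
$$1-\omega(x)-|w|^2\{1-\kappa_0-\rho(x)\}=\frac{|w|^2}\pi\int\sin^2\beta\,\{B(\beta_0+\beta_1)-B(\beta_0)-B(\beta_1)\}\,d\nu.\tag{S.5}$$

On $[0,\pi)$, the function $B(u)=-(u\cot u)'$ has a power series with nonnegative coefficients and no constant term. It is therefore superadditive, and (S.5) is nonnegative.

For almost every $x$, either $\omega'=\rho'=0$, or (S.5) applies and $\omega'=|w|^2\rho'$. It follows that the locally Lipschitz function $\{1-\omega(x)\}/\{1-\kappa_0-\rho(x)\}$ is nondecreasing on $(-\infty,t)$. It starts at $1/(1-\kappa_0)$, so $\omega(x)\le\rho(x)/(1-\kappa_0)$. Let $x\uparrow t$.

Finally, (S.4) gives $|w|^2=1$ for $\nu=\kappa_0\delta_0$, and $|w|^2=1/(1-\kappa_0)$ for $\nu=\kappa_0\delta_\infty$. ∎

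### S.4 Proof of Theorem 3.1

Since $(T,c(Y))$ and $(T^*,c(Y))$ have the same law, it suffices to treat $T^*$ conditionally. Write $YO=[Z^*,\Sigma^{1/2}\Gamma]$. Unconditionally, $Z^*$ and $\Gamma$ are independent.

*Step 1: smooth statistics.* Let $r(x)=\sum_la_l\log|x-z_l|$ be a finite sum with $z_l\in\mathbb C^+$, $a_l\in\mathbb R$ and $\sum a_l=0$. Put $H_Y=(Y^TY-pI)/\sqrt{np}$, so that $H=O_2^TH_YO_2$. Jacobi's identity for complementary minors gives
$$\operatorname{tr}r(H)=\operatorname{tr}r(H_Y)+\sum_la_l\log\big|\det O_1^T(H_Y-z_l)^{-1}O_1\big|.$$
Each $q\times q$ matrix here is within $O_P(n^{-1/2})$ of $n_1^{-1}\operatorname{tr}(H_Y-z_l)^{-1}I_q$, which tends to $m(z_l)I_q\ne0$. Up to a function of $Y$, therefore,
$$\operatorname{tr}r(H)=\operatorname{tr}O_1^T\psi(H_Y)O_1+o_P(n^{-1/2}),\qquad\psi(x)=\sum_la_l\operatorname{Re}\frac1{m(z_l)(x-z_l)}.$$
We have $\int\psi\,d\rho=\sum a_l=0$. For nonreal $z,z'$, the Nevanlinna representation of $w$ gives
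$$\int\frac{d\rho(x)}{m(z)m(z')(x-z)(x-z')}=\frac{w(z)-w(z')}{z-z'}=\frac1{\rho(\mathbb R)}+\int\frac{d\omega(x)}{(x-z)(x-z')}.$$
Hence $\int\psi^2d\rho=\int r'^2d\omega$. Represent $O_1$ as an orthonormalized Gaussian matrix and apply Lindeberg's theorem. Given $Y$, the variable $\sqrt n\operatorname{tr}r(H)$, suitably centered, is asymptotically $\mathcal N(0,2q\int r'^2d\omega)$.

*Step 2: the remainder.* Let $\phi=(n-K)\tilde f(YO_2)-\sqrt{np}\operatorname{tr}r(H)$. This is a Lipschitz function of the range of $O_2$. Its derivative in the direction $dO_2=O_1E$ is
$$2\sum_i\{(n-K)d_i-r'(x_i)\}\,u_i^TE^TZ^{*T}\Sigma^{1/2}\Gamma u_i .$$
By Lemma S.1(a),
$$\mathbb E(\|Z^{*T}\Sigma^{1/2}\Gamma u_i\|^2\mid\Gamma)=q\|\Sigma\Gamma u_i\|^2\lesssim p(1+x_i^2).$$
The Poincaré inequality on $SO(n_1)$, whose constant is $O(1/n)$, now gives
$$\mathbb E\operatorname{Var}(\phi\mid Y)\le Cp\,\mathbb E(\mathcal C^C\,\Xi_n),\qquad\Xi_n=\frac1n\sum_i\{(n-K)d_i-r'(x_i)\}^2(1+x_i^2).$$

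By Lemma S.1(b), the sum of $nd_i^2(1+x_i^2)$ over leading indices is $O_P(k/p)=o_P(1)$. For trailing indices, $(n-K)d_i\to1$, and their spectral distribution tends to the restriction of $\rho$ to $(-\infty,t]$. Since $r'(x)=O(x^{-2})$,
$$\Xi_n\to e(r):=\int(1_{x\le t}-r')^2(1+x^2)\,d\rho$$
in probability. For fixed $r$ we also have $\Xi_n\lesssim1$. Hence $\limsup p^{-1}\mathbb E\operatorname{Var}(\phi\mid Y)\le Ce(r)$, with $C$ independent of $r$.

*Step 3: approximation.* The functions $r'$ are dense in $L^2((1+x^2)\rho)$. Indeed, if $g$ is orthogonal to all of them, the analytic function
$$z\mapsto\int\Big(\frac1{x-z}-\frac1{x-i}\Big)g(x)(1+x^2)\,d\rho(x)$$
has zero real part and is therefore constant. By Stieltjes inversion, $g(1+x^2)\rho$ is a multiple of Lebesgue measure. It vanishes on a half-line, so $g=0$.

Choose $r$ with $e(r)\to0$. By (S.2), $\int r'^2d\omega\to v$. Steps 1 and 2 show that the conditional law of $(n-K)T^*/\sqrt{2pq}$ is within Lévy distance $o_P(1)$ of a translate of $\mathcal N(0,v)$. Since $v>0$, centering at the median completes the proof. ∎

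### S.5 The effect of the signal

We first bound the derivative of $\tilde f$ with respect to the covariance.

**Lemma S.2.** *For admissible $\Sigma$ and deterministic $\mu\neq0$,*
$$\mu^T\Gamma\mathcal D\Gamma^T\mu\ge(1-o_P(1))\,\mu^T\Sigma^{-1}\mu .$$
*If $\epsilon=0$, the same holds with $\|(I+\epsilon_n\Sigma)^{-1}\mu\|^2$ in place of $\mu^T\Sigma^{-1}\mu$.*

*Proof.* Suppose the law of a symmetric matrix $B$ is invariant under conjugation by diagonal sign matrices. Its entries above the diagonal are then orthogonal in $L^2$. If $\max_{j\ne l}\mathbb EB_{jl}^2\to0$ and $\max_j\mathbb E(b_j-B_{jj})_+\to0$, it follows that, for deterministic $y$,
$$y^TBy\ge\sum_jb_jy_j^2-o_P(\|y\|^2).\tag{S.6}$$
We apply this three times. To check the hypotheses, follow an arbitrary sequence of pairs $j\neq l$, and assume that $\theta_j,\theta_l$ converge in $[0,\infty]$. Put $U=[g_j,g_l]/\sqrt n$ and $\Sigma_\circ=\operatorname{diag}(\ell_j,\ell_l)$. Let $G_-,H_-$ be $G,H$ with these two rows of $\Gamma$ omitted.

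*Case $\epsilon=0$.* Fix $\eta>0$. Choose a continuous $0\le\chi\le1$, compactly supported in $(-\infty,t)$, with $\int\chi\,d\rho\ge(1-\eta)(1-\kappa)$. W.h.p. every $i$ with $\chi(x_i)>0$ is trailing, and $1/\lambda_i\le2/p=o(1/n)$ for all $i$. Thus
$$\mathcal D\succeq(1-o_P(1))\Big\{\frac{\chi(H)}{n-K}+G^{-1}\Big\}.\tag{S.7}$$

Take $B=(I+\epsilon_n\Sigma)\Gamma\chi(H)\Gamma^T(I+\epsilon_n\Sigma)/n$. Its entries have bounded fourth moments, by Lemma S.1(a). Woodbury's formula gives
$$U^T(H-z)^{-1}U=\big[\epsilon_n\Sigma_\circ+\{U^T(H_--z)^{-1}U\}^{-1}\big]^{-1},$$
and $U^T(H_--z)^{-1}U\to mI_2$ in probability. Multiply on both sides by $I+\epsilon_n\Sigma_\circ$. The imaginary part then tends to a diagonal matrix, whose entries satisfy, by (S.3),
$$\frac{(1+\theta)^2\operatorname{Im}w}{|\theta-w|^2}\ge b(\theta)\operatorname{Im}m,\qquad b(\theta)=\frac{(1+\theta)^2}{(1+\theta\rho(\mathbb R)^{1/2})^2}\ge1 .$$
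Convergence of Poisson integrals implies vague convergence of the spectral measures, with polarization for the off-diagonal entry. So (S.6) holds with $b_j=b(\theta_j)\int\chi\,d\rho$. With $\epsilon'=\epsilon_n\rho(\mathbb R)^{1/2}\le\epsilon_n$, this yields
$$\frac{\mu^T\Gamma\chi(H)\Gamma^T\mu}{n-K}\ge(1-\eta-o_P(1))\sum_j\frac{\mu_j^2}{(1+\epsilon'\ell_j)^2},\tag{S.8}$$
which proves the second assertion.

Next take the projection $B=\Sigma^{1/2}\Gamma G^{-1}\Gamma^T\Sigma^{1/2}$. Its $\{j,l\}$ block is
$$I-(I+n\Sigma_\circ^{1/2}U^TG_-^{-1}U\Sigma_\circ^{1/2})^{-1}.$$
W.h.p. $\|G_-^{-1}\|\le2/p$, and Proposition 3.1 gives $\operatorname{tr}G_-^{-1}\ge(1-o_P(1))\epsilon'^2$. Hence $nU^TG_-^{-1}U=(\operatorname{tr}G_-^{-1})(I+o_P(1))$, and (S.6) gives
$$\mu^T\Gamma G^{-1}\Gamma^T\mu\ge\sum_j\frac{\epsilon'^2\mu_j^2}{1+\epsilon'^2\ell_j}-o_P(\mu^T\Sigma^{-1}\mu).$$
The first assertion follows from this, (S.7), (S.8) and the elementary inequality
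$$\frac{1+2e}{(1+e\ell)^2}\ge\frac1{\ell(1+e^2\ell)}=\frac1\ell-\frac{e^2}{1+e^2\ell},\qquad\ell\ge1,\ e>0.\tag{S.9}$$

*Case $\epsilon>0$.* Here $\kappa=0$. Let $S=\Sigma^{1/2}\Gamma\Gamma^T\Sigma^{1/2}/n$ and $\lambda_+=(1+\sqrt\gamma)^2$. For $\eta$ with $\lambda_+-2\eta>1$, let $\chi_\eta(\lambda)=\min\{1,(\lambda_+-\eta-\lambda)_+/\eta\}$. W.h.p. all indices with $\chi_\eta(\lambda_i/n)>0$ are trailing, and $d_i\ge1/\lambda_i$ whenever $\chi_\eta(\lambda_i/n)<1$. Therefore
$$\Sigma^{1/2}\Gamma\mathcal D\Gamma^T\Sigma^{1/2}\succeq(1-o_P(1))B,\qquad B=I+\chi_\eta(S)(S-I).$$
The $\{j,l\}$ block of $(S-z)^{-1}$ is
$$-z^{-1}\{I+\Sigma_\circ^{1/2}U^T(G_-/n-z)^{-1}U\Sigma_\circ^{1/2}\}^{-1}.$$
It tends to a diagonal matrix with entries $-1/[z\{1+\ell\,\underline m(z)\}]$, where $\underline m$ is the companion Marčenko–Pastur transform.

This entry is the transform of the known spectral measure $\varsigma_\ell$ of a spike (Noiry, 2021), with $\varsigma_\infty=0$. For finite $\ell$, it is a probability measure with mean $\ell$. It has no mass in $[\lambda_+,\infty)$ unless $\vartheta=\ell-1>\sqrt\gamma$. In that case it has a single atom there, at $\ell(1+\gamma/\vartheta)$, of mass $\zeta^2=(1-\gamma/\vartheta^2)/(1+\gamma/\vartheta)$. Consequently
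$$\int_{[0,\lambda_+)}(\lambda-1)\,d\varsigma_\ell=\begin{cases}\vartheta,&\vartheta\le\sqrt\gamma,\\(1-\zeta^2)\gamma/\vartheta,&\vartheta>\sqrt\gamma.\end{cases}$$
The functions $\ell\mapsto\int\chi_\eta(\lambda)(\lambda-1)\,d\varsigma_\ell$ are continuous on $[1,\infty]$ and increase to this nonnegative limit as $\eta\downarrow0$. By Dini's theorem, their negative parts tend to zero uniformly. Apply (S.6) and let $\eta\downarrow0$. ∎

The next lemma treats the rotated signal as $q$ additional latent factors. Put $Y_0=Y-[M,0]$ and
$$L=\lceil\log_2(k+1)\rceil,\qquad \Delta=\log\det\Big(I+\frac{M^T\Sigma^{-1}M}{n_1}\Big),$$
$$s_*=\epsilon_n\operatorname{tr}\{M^T(I+\epsilon_n\Sigma)^{-1}M\},\qquad\Delta_*=\min(\Delta,s_*/n_1).$$

**Lemma S.3.** *For $\Sigma\in\mathcal S(K)$ and any $M$,*
$$f(YO_2)-f(Y_0O_2)\ge(1-o_P(1))\Delta-O_P\big(\sqrt{pL\Delta_*}/n\big).$$
*If $\epsilon=0$ and $s_*=o(n)$, the same holds with $(s-s_*)/n$ in place of $\Delta$.*

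*Proof.* Let $\Sigma_{(r)}=\Sigma+rMM^T/n_1$ for $r\in[0,1]$, and $\tilde\Sigma=\Sigma_{(1)}$. These matrices are admissible. Use the coordinates, the function $\Psi$ and the matrix $J$ of Lemma S.1 for $\tilde\Sigma$. The first $k$ coordinates contain the ranges of $\Sigma-I$ and $M$.

*Step 1: Gaussian scores.* Write $YO_2=\Sigma^{1/2}\Gamma+MV$, where $V$ consists of the first $q$ rows of $O_2$ and is independent of $\Gamma$. Let $\Upsilon\succ0$ be independent of both, with $n_1\Upsilon^2$ Wishart $W_q(n_1,I)$. Then $\sqrt{n_1}\,\Upsilon V$ is standard Gaussian, and so is
$$X=\tilde\Sigma^{-1/2}(\Sigma^{1/2}\Gamma+M\Upsilon V).$$
We have $\tilde f(YO_2)=\Psi(X+E)$, where $E=\tilde\Sigma^{-1/2}M(I-\Upsilon)V$. Now
$$\|I-\Upsilon\|_F=O_P(n^{-1/2}),\qquad\|\tilde\Sigma^{-1/2}M\|^2\le n_1,\qquad\|J\tilde\Sigma^{-1/2}M\|_F^2\le n_1\Delta_* .$$
The last bound uses $J\preceq I$, $x/(1+x)\le\log(1+x)$ and $J^2\tilde\Sigma^{-1}\preceq\epsilon_n(I+\epsilon_n\Sigma)^{-1}$ on the first $k$ coordinates.

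Thus $\|E\|=O_P(1)$, and $\mathcal C=O_P(1)$ on a neighborhood of the segment from $X$ to $X+E$. Also $\|JE\|_1=O_P(\sqrt{\Delta_*})$. By Lemma S.1(c),
$$\Psi(X+E)-\Psi(X)=O_P(\sqrt{p\Delta_*}/n).$$

*Step 2: comparison of $X$ with $\Gamma$.* Corresponding columns of $X$ and $\Gamma$ have cross-covariance $W=\tilde\Sigma^{-1/2}\Sigma^{1/2}$, which is a contraction. Let $X_r$ be standard Gaussian and jointly Gaussian with $\Gamma$, with column cross-covariance $W+r(I-W)$. Gaussian interpolation, valid because $\Psi$ lies in the Gaussian Sobolev space, and Lemma S.1(c) give
$$\mathbb E\{\Psi(X)-\Psi(\Gamma)\}^2=2\int_0^1\mathbb E\operatorname{tr}\{\nabla\Psi(X_r)^T(I-W)\nabla\Psi(\Gamma)\}\,dr\le\frac{Cp}{n^2}\|J(I-W)\|_1 .$$
We claim that $\|J(I-W)\|_1\le(L+1)\Delta_*$. The logarithm comes from triangular truncation (Kwapień and Pełczyński, 1970), as in the square root bound of Mathias (1997).

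For positive $a_j,b_l$, entrywise multiplication of a $k\times k$ matrix by $b_l/(a_j+b_l)$ has norm at most $L$ on the trace class. Indeed, this ratio is $\mathbb P(a_jE_1<b_lE_2)$ for independent standard exponentials $E_1,E_2$. After ordering the $a_j$, it is therefore a mixture of patterns $1\{j<n_l\}$ with $0\le j<k$ and $0\le n_l\le k$. Split each pattern according to the first binary digit at which $j$ and $n_l$ differ. Each of the $L$ pieces selects blocks with disjoint rows and disjoint columns, and so is a contraction.

The matrix $P=\tilde\Sigma^{1/2}-\Sigma^{1/2}$ solves $\tilde\Sigma^{1/2}P+P\Sigma^{1/2}=MM^T/n_1$, and $I-W=\tilde\Sigma^{-1/2}P$. Use eigenbases of $\tilde\Sigma$ on the left and $\Sigma$ on the right, with $a_j^2=\epsilon_n\tilde\ell_j$ and $b_l^2=\epsilon_n\ell_l$. Then
$$(I-W)_{jl}=\frac{b_l}{a_j+b_l}\cdot\frac{(\tilde\Sigma^{-1/2}MM^T\Sigma^{-1/2})_{jl}}{n_1},$$
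so $\|I-W\|_1\le Ls/n_1$. Now factor $W$ into the contractions $\Sigma_{(r')}^{-1/2}\Sigma_{(r)}^{1/2}$ along a partition of $[0,1]$. Apply the last bound to each factor and refine the partition. This gives
$$\|I-W\|_1\le\frac L{n_1}\int_0^1\operatorname{tr}(M^T\Sigma_{(r)}^{-1}M)\,dr=L\Delta .$$
We also have
$$\{J(I-W)\}_{jl}=\Big(\frac1{1+a_j}+\frac{a_j-1}{a_j+1}\cdot\frac{b_l}{a_j+b_l}\Big)\frac{\epsilon_n(MM^T)_{jl}}{n_1(1+a_j)(1+b_l)} .$$
The matrix formed by the last fraction has trace norm at most $s_*/n_1$. This proves the claim.

*Step 3: the main term.* The Gram matrix $\Gamma^T\Sigma_{(r)}\Gamma$ is linear in $r$. Writing $\mathcal D_r$ for the corresponding matrix $\mathcal D$,
$$\Psi(\Gamma)-\tilde f(\Sigma^{1/2}\Gamma)=\frac1{n_1}\int_0^1\operatorname{tr}(M^T\Gamma\mathcal D_r\Gamma^TM)\,dr.\tag{S.10}$$
Lemma S.2 holds along arbitrary sequences, and its left side is nonnegative. Its relative shortfall therefore tends to zero in $L^1$, uniformly in $\Sigma$ and $\mu$. Integrating over $r$ shows that (S.10) is at least $(1-o_P(1))\Delta$.

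If $\epsilon=0$, we may use the second assertion of Lemma S.2 instead. Woodbury's formula and (S.9) with $e=\epsilon_n\le1$ give
$$\|(I+\epsilon_n\Sigma_{(r)})^{-1}M\|_F^2\ge\frac{\|(I+\epsilon_n\Sigma)^{-1}M\|_F^2}{(1+s_*/n_1)^2}\ge\frac{s-s_*}{(1+2\epsilon_n)(1+s_*/n_1)^2}.$$
Finally, $f(YO_2)\ge\tilde f(YO_2)$, and $\tilde f(\Sigma^{1/2}\Gamma)=f(Y_0O_2)$ w.h.p. ∎

### S.6 Proof of Theorem 3.2

We have $\Delta\ge\log(1+s/n_1)\ge(1-o(1))\delta\sqrt{2pq}/n$. Since $L\sqrt p/n\to0$, the error in Lemma S.3 is $o_P(\Delta)$. Thus
$$f(YO_2)-f(Y_0O_2)\ge(\delta-o_P(1))\sqrt{2pq}/n.\tag{S.11}$$
Let $T_0,T_0^*$ be the statistics computed from $Y_0$. For each $\delta'<\delta$, the p-value satisfies
$$\mathbb P\{f(YO_2)\le f(Y')\mid Y\}\le\mathbb P\{T_0^*\ge T_0+\delta'\sqrt{2pq}/n\mid Y_0\}+o_P(1).$$
Pass to a subsequence on which **A4** holds. By Theorem 3.1, the lower limit of the power is at least $\Phi(-\xi_\alpha+(1-\kappa)\delta/\sqrt v)$. Proposition 3.2 finishes the proof. ∎

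### S.7 Proof of Theorem 4.1

*No test does better.* Split the rows into blocks of sizes $K$ and $p-K$. Take $\sigma=1$, $D=\binom{\tau I_K}{A}$ and $M=\binom0{M_2}$. Under both hypotheses, give $A$ independent $\mathcal N(0,a^2)$ entries. Under the alternative, let $M_2$ be uniform on the sphere $\|M_2\|_F^2=(1+1/n)\delta\sqrt{2pq}$.

Fix $n$ and $a$, and let $\tau\to\infty$. Since $s\ge(1-\|A\|^2/\tau^2)\|M_2\|_F^2$, the prior probability that $s\ge\delta\sqrt{2pq}$ tends to one. After the first block is divided by $\tau$, the data converge in total variation to
$$F,\qquad Y_2=[M_2,0]+AF+E,$$
where $F$ and $E$ are independent standard Gaussian matrices.

Integrate out $A$. Given $F$ and $M_2$, the rows of $Y_2$ are independent Gaussian vectors with covariance $I+a^2F^TF$. The information matrix $\mathcal J$ for each row of $M_2$ is the leading $q\times q$ block of $(I+a^2F^TF)^{-1}$. As $a\to\infty$, this inverse tends to the projection onto $\ker F$, a uniformly distributed subspace of dimension $(n_1-K)_+$. If $a=a_n$ grows fast enough, then $\mathcal J\to(1-\kappa)_+I_q$ in probability.

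Fix $b>(1-\kappa)_+$. On the event $\mathcal J\preceq bI$, the data can be simulated from the observation $\sqrt b\,M_2+E'$, with $E'$ standard Gaussian. In that experiment, the Neyman–Pearson test against the spherical prior is the $\chi^2_{(p-K)q}$ test, whose power tends to $\Phi(-\xi_\alpha+b\delta)$. Let $b\downarrow(1-\kappa)_+$.

*The bound is attained.* For $\kappa\ge1$, use the constant test. For $\kappa<1$, Theorem 3.2 with $K_0=K$ proves the claim about the LRT and covers $p<n^{3/2}$. So suppose $p\ge n^{3/2}$.

If $s_*\le n^{2/3}$, then $s_*=o(\sqrt p)$ and $L\Delta_*\to0$. The second part of Lemma S.3 gives (S.11). By the argument of Section S.6, the LRT has the required power.

It remains to analyze (4.2). Write $Y''=\Sigma^{1/2}\Gamma$, now with $n-q$ columns. Choose the first $k$ coordinates to contain the ranges of $\Sigma-I$ and $M$. W.h.p. the eigenvalues of $G_2=\Gamma_2^T\Gamma_2$ lie within $2.1\sqrt{np}$ of $p$. By interlacing, so does $\lambda_{\min}(Y''^TY'')$. Hence
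$$\sqrt{np}\,I\preceq G_2-\lambda_-I\preceq11\sqrt{np}\,I.$$
The matrix of $Q$ in whitened coordinates is $\mathcal A=(\lambda_-\Sigma^{-1}-\Gamma\Gamma^T)^{-1}$. Block inversion gives
$$\mathcal A=\begin{pmatrix}0&0\\0&(\lambda_-I-\Gamma_2\Gamma_2^T)^{-1}\end{pmatrix}+\binom IP\mathcal A_{11}\binom IP^T,$$
$$P=\Gamma_2(\lambda_-I-G_2)^{-1}\Gamma_1^T,\qquad\mathcal A_{11}^{-1}=\lambda_-\{\Sigma_1^{-1}+\Gamma_1(G_2-\lambda_-I)^{-1}\Gamma_1^T\}.$$
W.h.p. $\|P\|\le C$, and $\mathcal A_{11}$ lies between constant multiples of $p^{-1}(\Sigma_1^{-1}+\epsilon_nI)^{-1}$. In particular, $\|\mathcal A_{11}\|\le C/\sqrt{np}$ and $\|\mathcal A\|_F^2\le C/p$.

Given such a $Y''$, the left side of (4.2) has mean between constant multiples of $s_*/\sqrt n$, and variance at most $C(1+s_*/n)$. By Chebyshev's inequality, (4.2) has probability $o(1)$ uniformly under $H_0$, and $1-o(1)$ uniformly when $s_*>n^{2/3}$.

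The combined test therefore has the required power and level $\alpha+o(1)$. Multiplying it by a factor $1-o(1)$ gives level $\alpha$. ∎

### S.8 Proof of Theorem 4.2

Take $\Sigma=\operatorname{diag}(\ell I_K,I)$ and $M=\sqrt{\ell s}\,e_1e_1^T$. Write $Y=\binom{\sqrt\ell F}E$ and $F=[F_0,F']$, where $F_0$ has $q$ columns. Let $P$ be the projection onto $\ker F$. For fixed $n$, as $\ell\to\infty$,
$$f(Y)-K\log\ell\to\log\det(FF^T)+(p-K)\log\|EP\|_F^2,$$
and likewise for $Y'$ and $YO_2$. Accordingly $T\to T_1+T_2$ and $T^*\to T_1^*+T_2^*$, where the subscripts refer to the two terms. Choose $\ell=\ell_n$ so large that $\epsilon_n\ell_n\to\infty$ and these approximations have error $o_P(\sqrt p/n)$ under both hypotheses.

Given the data, $T_1^*$ has a fixed law. The subspace $\ker F\cap\operatorname{range}(O_2)$ is uniform in $\ker F$ and independent of $T_1^*$. So the conditional law of $T_1^*+T_2^*$ depends only on the singular values of $EP$. These singular values and $T_2$ are jointly independent of $F$, with the same law under both hypotheses. The signal thus affects the test only through
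$$T_1=\log\det\{I_q+F_0^T(F'F'^T)^{-1}F_0\}.$$

The compression of the inverse Wishart matrix $(F'F'^T)^{-1}$ to the range of $F_0$ is $\{I+O_P(n^{-1/2})\}/(n-K)$. Also $F_0^TF_0=KI+se_1e_1^T+O_P(\sqrt K+\sqrt s)$. Therefore
$$T_1=q\log\frac n{n-K}+\log\Big(1+\frac sn\Big)+o_P(\sqrt p/n),$$
and the same holds under $H_0$ with $s=0$.

Theorem 3.1 applies with $\nu=\kappa\delta_\infty$ and $v=1$. The standardized shift is $(n-K)\log(1+s/n)/\sqrt{2pq}$, which tends to $(1-\kappa)\delta\log(1+c)/c$. This gives the stated power. The last assertion follows by comparison with Theorem 4.1, passing to a subsequence if necessary. ∎
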